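# Growing Short: Slow Neurite Growth at Strong Coupling Finds the Shortest Cycle Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Activity-dependent growth of overlapping neurite disks can bring a spiking network close to criticality. We ask which wiring this growth selects, in the limit where it is slow and with spontaneous rates at most half the target rate. For generic soma positions and sufficiently strong coupling, we prove that the network converges to the shortest cycle cover of the somas, a union of isolated pairs and odd rings. For $N$ uniformly random somas we find the coupling scale of this effect. If the coupling grows faster than $N$, stationary networks coincide with the cover at all but a vanishing fraction of neurons. If it is of order $N$ or less, they do not. In the former regime, avalanches in the frozen network keep their near-critical statistics, although even the largest typically involve a bounded number of neurons.

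*Introduction.—*Developing neurons extend their neurites when they are too quiet and retract them when they are too active. Models that represent neurites by disks, coupled in proportion to their overlap, show how this regulates activity [1,2]. Kalle Kossio *et al.* [3] introduced a spiking version and derived its avalanche size and duration distributions, which resemble measured ones [4].

Their derivation uses one property of the grown network: all disks have the same total overlap. That growth reaches such a state is observed in simulations, and the property does not say who is connected to whom. Here we ask which network is grown. A common hypothesis on neural wiring is that it is as short as possible [5]. The growth rule, however, contains no cost of wire, and each neuron senses only its own spikes. We show that slow growth at strong coupling nevertheless solves a global minimum-length problem.

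*Model.—*The $N\ge2$ somas lie at distinct points $x_i$ of the plane. Their distances are $d_{ij}$, and $d_i=\min_{j\ne i}d_{ij}$. Neuron $i$ carries a disk of radius $R_i$, which is empty if $R_i<0$. The overlap areas are $A_{ij}$, with $A_{ii}=0$. Neurons with $A_{ij}>0$ are *partners*, and these pairs are the edges of the network. We write $\gamma=\tau g$ and $W=\gamma A$. The rates $f$ and spike counts $Z$ obey [3]

$$\tau\,df=(f_0\mathbf 1-f)\,dt+W(t^-)\,dZ,\qquad dR=K\,(\mathbf 1\,dt-dZ/f_{\rm sat}),\tag{1}$$

where $Z_i$ has intensity $f_i$. Initially $R=0$ and $f=f_0\mathbf 1$. Throughout, $\eta=f_0/f_{\rm sat}\in(0,1/2]$ and $\sigma=1-\eta$. Criticality corresponds to $\eta\to0$.

As $K\to0$, with time measured in units of $1/K$, the radii converge to the solution of

$$\dot R=\mathbf 1-u,\qquad u=\eta\,(I-W)^{-1}\mathbf 1,\qquad R(0)=0.\tag{2}$$

The convergence is in probability, uniformly on bounded time intervals (Supplemental Material, Sec. II). Here $u_i>0$ is the rate of neuron $i$ in units of $f_{\rm sat}$. All statements on growth below concern Eq. (2).

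We call radii $R\ge0$ *admissible* if $|R_i-R_j|\le d_{ij}$ for all pairs and the spectral radius of $W$ is below one. The solution of Eq. (2) exists and is admissible for all times (Sec. I). A *stationary state* is an admissible $R$ with $u=\mathbf 1$, or equivalently $W\mathbf 1=\sigma\mathbf 1$.

*Shortest cycle covers.—*A cycle cover is a permutation $\mu$ of the neurons without fixed points. Its length is $\sum_i d_{i\mu(i)}$. Let $\mu^*$ be a shortest cover, $L^*$ its length, and $P^*$ the average of its permutation matrix and the transpose.

We call a placement *generic* if its distances are linearly independent over the rationals. Almost every placement is generic: a nontrivial linear combination of distances is analytic for distinct points, and it is not constant since it has a kink where two points meet. For generic placements $P^*$ is unique. The cover then has no even cycle longer than two, because one of the two pairings along such a cycle would be shorter. It therefore consists of *pairs*, where $P^*_{ij}=1$, and *odd rings*, where $P^*_{ij}=1/2$.

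Linear programming duality gives radii $r_i\ge0$ with

$$s_{ij}:=d_{ij}-r_i-r_j\ge0,\qquad 2\sum_i r_i=L^*\tag{3}$$

(Ref. [6], Theorem 4). The slack $s_{ij}$ vanishes on the edges of the shortest cover, and $r_i\le d_i$.

*Stationary states.—*We first show that stationary states exist for every placement and every $\gamma>0$. Consider the field $F=\sigma\mathbf 1-W\mathbf 1$ on the polytope $0\le R_i\le M$, $|R_i-R_j|\le d_{ij}$. If $R_i=0$, then $F_i>0$. If $R_i=M$ and $M$ is large, then $F_i<0$. If $R_j-R_i=d_{ij}$, disk $j$ contains disk $i$, so $F_j\le F_i$. Thus $F$ always lies in the tangent cone. By Brouwer's theorem, the projection of $R+F(R)$ onto the polytope has a fixed point. There $F$ also lies in the normal cone, so it vanishes.

Next we bound the wiring length. For admissible radii, a lens of depth $y_{ij}=R_i+R_j-d_{ij}>0$ contains a disk of diameter $y_{ij}$. Since $W_{ij}<1$, we obtain

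$$y_{ij}\le\delta:=\frac{2}{\sqrt{\pi\gamma}},\qquad R_i\le d_i+\frac\delta2,\qquad 2\sum_iR_i\le L^*+N\delta.\tag{4}$$

The second bound uses the nearest neighbor of $i$. The third follows by summing the first along $\mu^*$.

In a stationary state $W/\sigma$ is doubly stochastic, so by Birkhoff's theorem it is an average of cycle covers. Partners satisfy $d_{ij}<R_i+R_j$. Hence

$$L^*\le\frac1\sigma\sum_{i,j}W_{ij}d_{ij}\le 2\sum_iR_i\le L^*+N\delta.\tag{5}$$

The radii thus act as approximate dual variables, which certify that the wiring is nearly shortest.

*Growth dynamics.—*We measure the distance from stationarity by $\mathcal D=w^{T}(I-W)w$, where $w=u-\mathbf 1$. From $(I-W)w=W\mathbf 1-\sigma\mathbf 1$ and $\|I-W\|\le2$ we get

$$|W\mathbf 1-\sigma\mathbf 1|^2\le2\mathcal D.\tag{6}$$

For each unordered pair $e=ij$, regard $W_e$ as a function of $y_e$ and $q_e=R_i-R_j$. Define

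$$\Phi=\sum_e\int_0^{y_e}W_e(y,q_e)\,dy-\sigma\sum_iR_i.$$

Equation (2) gives

$$\dot\Phi=-\mathcal D+\sum_e\dot q_e\int_0^{y_e}\partial_qW_e\,dy.\tag{7}$$

The last term has no definite sign, since the two arcs that bound a lens differ in length. It is small for thin lenses, provided that no disk comes close to lying inside another. Section I shows that the dynamics prevent this. In Sec. III we modify $\Phi$ to a strict Lyapunov function and obtain the following result.

**Theorem 1.** *For every generic placement there is a $\gamma_0$ with the following property. For all $\tau g\ge\gamma_0$ and all $\eta\in(0,1/2]$, the solution of Eq. (2) converges to a stationary state with $W=\sigma P^*$.*

The optimum is thus reached exactly at finite coupling. The required coupling stays bounded as criticality is approached.

*Large random networks.—*The threshold $\gamma_0$ depends on the gap between the best and second-best cover, which can be tiny. If we tolerate a few exceptional neurons, the relevant scale is simply $N$. We write $\|\cdot\|_1$ for the sum of absolute entries.

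**Theorem 2.** *Place $N$ somas independently and uniformly in the unit square, and let $N\to\infty$. The parameters $\tau g$ and $\eta\in(0,1/2]$ may depend on $N$. Stationary states may be chosen in any measurable way.*

*(i) If $\tau g/N\to\infty$ and $T\sqrt N\to\infty$, the solution of Eq. (2) satisfies*

$$\frac1{NT}\int_0^T E\,\|W(t)-\sigma P^*\|_1\,dt\to0.\tag{8}$$

*(ii) If $\tau g/N\to\infty$, then in a stationary state all but an expected number $o(N)$ of neurons lie in connected components that are exactly pairs or rings of the shortest cover. The expected fraction $F_N(n)$ of neurons in components with more than $n$ neurons satisfies*

$$\lim_{n\to\infty}\limsup_{N\to\infty}F_N(n)=0.\tag{9}$$

*(iii) If $\tau g/N$ stays bounded, then in a stationary state the expected fraction of neurons with at least three partners stays bounded away from zero.*

The proof is in Secs. IV and V. A free neurite crosses the typical distance between somas in a time of order $N^{-1/2}$. By (i), a given accuracy per neuron is reached, on time average, after a number of such crossing times that does not grow with $N$.

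Now freeze a stationary state, and let an avalanche be the offspring tree of a spontaneous spike. Every spike has a Poisson number of offspring with mean $\sigma$. The size $S$ therefore has the Borel distribution found in Ref. [3], with exponent $3/2$ near criticality. It is independent of the placement and of the starting neuron, which is uniformly distributed. An avalanche cannot leave its component, so

$$P(\text{more than $n$ neurons take part}\mid S=k)\le F_N(n)\quad\text{for every }k.\tag{10}$$

For $\tau g\gg N$, large avalanches are thus long reverberations among a few cells.

*Discussion and conclusion.—*At strong coupling, slow homeostatic growth minimizes wiring length globally, and in doing so it fragments the network. Size and duration distributions of avalanches do not detect the fragmentation. The number of distinct participating neurons does.

References [1–3] study the approach to equilibrium through simulations and reduced descriptions. We know of no earlier identification of the limiting wiring, or proof of convergence to it. The duality in Eq. (3) is due to Jünger and Pulleyblank [7] and Eppstein [6]. Equation (5) is a form of the approximate complementary slackness used in auction algorithms [8]. Small convex perturbations of a linear program are known to retain an exact optimum [9], but Eq. (2) is not given as a descent of such a perturbation. The closest result in spirit is that a model of slime mold adaptation converges to shortest paths [10].

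Theorem 2 needs a rigidity property of random covers: nearly shortest ones share nearly all edges with the shortest. Aldous [11] introduced this property and proved it for assignments with independent costs. Reference [12] studies cycle covers with independent costs, and Ref. [13] proves uniqueness of limiting ground states for lattice monomer-dimer systems. From Ref. [13] we borrow the strategy of combining stable edges with a local modification to exclude long exchange paths. Our model has neither monomers nor independent edge costs, and our modification inserts two somas into a gap of the disk packing. The counting step in Sec. V follows the idea of Burton and Keane [14].

The simulations of Ref. [3] have $\tau g/N\le1/2$, so we do not claim that those networks are fragmented. We also take $K\to0$ before any other limit. Whether Eq. (2) converges for every coupling strength remains open.

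---

# Supplemental Material

## I. Geometry of the growing disks

Let $\ell_{ij}=\partial A_{ij}/\partial R_i$. This is the length of the arc of circle $i$ inside disk $j$, and it is continuous in the radii. Subtracting two rows of $u=\eta\mathbf 1+Wu$ gives

$$(1+W_{ij})(u_j-u_i)=\sum_{k\ne i,j}(W_{jk}-W_{ik})\,u_k.\tag{S1}$$

*Admissibility.* At $R_i=0$ we have $\dot R_i=1-\eta>0$. If $R_j-R_i\ge d_{ij}$, disk $j$ contains disk $i$. Equation (S1) then gives $u_j\ge u_i$, so $R_j-R_i$ does not increase. Hence $0\le R_i\le t$ and $|R_i-R_j|\le d_{ij}$ persist.

The total rate $U=\sum_iu_i$ obeys

$$\eta\dot U=u^T\dot Wu=2\gamma\sum_{i\ne j}\ell_{ij}\,u_i(1-u_i)\,u_j.\tag{S2}$$

The right side is at most $\pi\gamma tNU$, so $U$ is bounded on bounded time intervals. Let $\lambda$ be the spectral radius of $W$. Its nonnegative unit eigenvector has entry sum at least one, so $U\ge\eta/(1-\lambda)$. Thus $\lambda$ cannot reach one in finite time, and the solution is global.

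*Distance from nesting.* Assume $\delta\le1$. Call $j$ a *candidate* of $i$ if $d_{ij}\le d_i+d_j+1$. By Eq. (4), partners are candidates. Let $b_i$ be the minimum of $d_i$ and of all $d_{ij}+d_{ik}-d_{jk}$, taken over distinct candidates $j,k$ of $i$.

Consider $\nu_i=\min_{j\ne i}(d_{ij}+R_i-R_j)$, which starts at $d_i$. A minimizing $j$ maximizes $y_{ij}$. If $i$ has at most one partner, then $W_{ik}=0$ for all $k\ne j$. Equation (S1) gives $u_j\ge u_i$, so $\nu_i$ does not decrease. Otherwise $j$ is a partner, and there is a second partner $k$. Then

$$\nu_i>d_{ij}+d_{ik}-R_k-R_j\ge d_{ij}+d_{ik}-d_{jk}-\delta.$$

Consequently $\nu_i\ge b_i-\delta$ at all times. For $e=ij$ this means

$$|q_e|\le d_e-\beta_e,\qquad \beta_e=\max\{0,\ \min(b_i,b_j)-\delta\}.\tag{S3}$$

*Thin lenses.* Take a lens with $y>0$ and $|q|\le d-\beta$, where $\beta>0$. Let $\chi$ be its chord and $2\theta$ the angle that its arc on circle $i$ subtends at $x_i$. Heron's formula and the half-angle formula, applied to the triangle with sides $R_i,R_j,d$, give

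$$\chi^2=\frac{(d^2-q^2)\,y\,(2d+y)}{d^2},\qquad \tan^2\frac\theta2=\frac{y\,(d-q)}{(2d+y)(d+q)}\le\frac y\beta.\tag{S4}$$

The ratio $\ell_{ij}/\chi=\theta/\sin\theta$ lies between $1$ and $1+\tan^2(\theta/2)$. Both arcs therefore have length between $\chi$ and $(1+y/\beta)\chi$. Since $\partial_yW=\gamma(\ell_{ij}+\ell_{ji})/2$ and $\partial_qW=\gamma(\ell_{ij}-\ell_{ji})/2$,

$$|\partial_qW|\le\min(1,y/\beta)\,\partial_yW.\tag{S5}$$

With the factor one, this also holds for $\beta=0$.

The integral in Eq. (7) thus has modulus at most $\rho_eW_e\le\rho_e$, where $\rho_e=\min(1,\delta/\beta_e)$. Further, $|\dot q_e|\le u_i+u_j$ and $\int_0^Tu_i\,dt=T-R_i(T)\le T$. Using $\Phi(0)=0$ and $\Phi\ge-\sum_iR_i$, we find

$$\frac1T\int_0^T\mathcal D\,dt\le\frac1T\sum_i(d_i+1)+2\sum_{\text{candidate pairs }e}\rho_e.\tag{S6}$$

## II. Slow growth limit

Fix the placement, all parameters except $K$, and $T<\infty$. Stop the process in Eq. (1) at time $T/K$, or earlier if $R$ leaves a small compact neighborhood of the path of Eq. (2) on $[0,T]$. For small $K$ we have $\|W\|\le1-c$ up to this time, and $H=(I-W)^{-1}$ is a bounded Lipschitz function of $R$.

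The generator applied to $|f|^2$ equals

$$\frac2\tau f\cdot(f_0\mathbf 1-f+Wf)+\frac1{\tau^2}\sum_jf_j|W_{\cdot j}|^2\le C-c'|f|^2.$$

Hence $E\int|f|^2dt=O(1/K)$. By the supermartingale maximal inequality, also $\sup|f|^2=O(1/K)$ in probability.

In terms of the martingale $M=Z-\int f\,dt$, Eq. (1) reads

$$dR=K(\mathbf 1-u)\,dt-\frac K{f_{\rm sat}}H(t^-)\,(dM-\tau\,df).$$

The martingale contribution has variance $O(K)$. We integrate $\int H\,df$ by parts. The boundary term is $O(K^{-1/2})$ in probability. The remaining integral has expected total variation $O(1)$, because $|dH|\le CK(dt+\sum_i dZ_i)$. Both error terms in $R$ therefore vanish uniformly as $K\to0$. Gronwall's inequality gives the claimed convergence, and shows that the probability of early stopping tends to zero.

## III. Convergence for a fixed placement

We prove Theorem 1. Until the last step, constants $c,C>0$ depend only on the placement.

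No three somas of a generic placement are collinear, so $\beta=\min_ib_i/2>0$. Take $\delta\le\min(1,\beta)$. By Sec. I, $|q_e|\le d_e-\beta$ at all times. For such $q_e$ and $0\le y\le\delta$,

$$\chi\le\ell_{ij},\ell_{ji}\le2\chi,\qquad \chi\asymp y^{1/2},\qquad W_e\asymp\gamma y^{3/2},\tag{S7}$$

where $\asymp$ denotes equality up to such constants.

*Rates are bounded.* Equations (S2) and (S7) give

$$\eta\dot U\le2\gamma\sum_{i<j}\chi_{ij}\,u_iu_j\,(4-u_i-u_j),\qquad \gamma\chi_{ij}\asymp\gamma^{2/3}W_{ij}^{1/3}.$$

The positive terms sum to at most $C\gamma^{2/3}$. Suppose that $u_i\ge5$. Since $\sum_jW_{ij}^{1/3}u_j\ge\sum_jW_{ij}u_j=u_i-\eta$, the terms containing $i$ sum to at most $-c\gamma^{2/3}u_i^2$. So $U$ decreases whenever it exceeds a constant, and $U\le C$ for all times.

From $(I-W)u=\eta\mathbf 1$ one obtains the identity

$$\mathcal D=\eta\sum_i\frac{w_i^2}{u_i}+\sum_{i<j}W_{ij}\frac{(u_i-u_j)^2}{u_iu_j}.$$

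With the bound on $U$ it implies

$$|\dot R|^2\le C\mathcal D/\eta,\qquad W_e\,\dot q_e^{\,2}\le C\mathcal D.\tag{S8}$$

*Imbalance controls the wiring.* Let $N\delta$ be smaller than the gap between $L^*$ and every larger cover length. A cover that uses only current edges of the network has length below $2\sum_iR_i\le L^*+N\delta$, so it is shortest. By Birkhoff's theorem, the network supports no symmetric stochastic matrix other than $P^*$.

We use Hoffman's bound [15]: the distance of $x\ge0$ from a nonempty polyhedron $\{x\ge0:Bx=b\}$ is at most $C_B|Bx-b|$. Write $W^*=\sigma P^*$. If the network supports $P^*$, this bound and Eq. (6) give

$$\|W-W^*\|_1\le C\,|W\mathbf 1-\sigma\mathbf 1|\le C'\sqrt{\mathcal D}.\tag{S9}$$

If it does not, compactness gives $|W\mathbf 1-\sigma\mathbf 1|\ge c$, and Eq. (S9) holds again. The constants are uniform because there are finitely many graphs.

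*Lyapunov function.* For an edge $e$ of the cover, let $y_e^*(q)\in(0,\delta]$ be the unique solution of $W_e(y,q)=W_e^*$. For other pairs set $y_e^*=0$. Define

$$\Psi=\sum_e\Psi_e,\qquad \Psi_e=\int_{y_e^*(q_e)}^{y_e}\bigl(W_e(y,q_e)-W_e^*\bigr)\,dy.$$

Then $\Psi\ge0$, with equality only if $W=W^*$. Since $W^*\mathbf 1=\sigma\mathbf 1$,

$$\dot\Psi=-\mathcal D+\sum_e\dot q_e\,\partial_q\Psi_e.$$

The integrand of $\Psi_e$ vanishes at the lower limit, so Eq. (S5) yields

$$|\partial_q\Psi_e|\le\beta^{-1}\max(y_e,y_e^*)\,|W_e-W_e^*|.$$

Let $e$ belong to the cover, so that $W_e^*\ge1/4$. If $W_e\ge1/8$, Eq. (S8) gives $|\dot q_e|\le C\sqrt{\mathcal D}$. If $W_e<1/8$, Eq. (S9) gives $\mathcal D\ge c$, and the same bound follows from $U\le C$. Thus $|\dot q_e\,\partial_q\Psi_e|\le C\delta\mathcal D$.

For $e$ outside the cover, Eqs. (S7)–(S9) give

$$|\dot q_e\,\partial_q\Psi_e|\le C\gamma^{-2/3}W_e^{5/3}|\dot q_e|\le C\gamma^{-2/3}\,W_e\cdot W_e^{1/2}|\dot q_e|\le C'\gamma^{-2/3}\mathcal D.$$

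There is therefore a $\gamma_0$, depending only on the placement, such that

$$\dot\Psi\le-\mathcal D/2\qquad\text{for }\gamma\ge\gamma_0.\tag{S10}$$

*Convergence.* Constants may now depend on $\gamma$ and $\eta$. For $y_e\ge0$, the bound $\partial_yW_e\ge c\sqrt y$ gives $|y_e-y_e^*|\le C|W_e-W_e^*|^{2/3}$. Hence $\Psi_e\le C|W_e-W_e^*|^{5/3}$. This also holds for $y_e<0$: outside the cover $\Psi_e=0$, and on the cover $\Psi_e$ is bounded while $|W_e-W_e^*|\ge1/4$.

Equations (S9) and (S10) now imply $\dot\Psi\le-c\Psi^{6/5}$, so $\Psi\le Ct^{-5}$. By Eqs. (S8) and (S10) and the Cauchy–Schwarz inequality,

$$\int_t^{2t}|\dot R|\le C\sqrt{t\,\Psi(t)}\le C't^{-2}.$$

Summing over dyadic intervals shows that $R$ converges. In the limit $\Psi=0$, so $W=\sigma P^*$. ∎

## IV. Absence of long exchange paths

For random somas we multiply lengths and times by $\sqrt N$ and divide $\gamma$ by $N$. This preserves Eq. (2). The square now has area $N$, and $\tau g/N\to\infty$ becomes $\delta\to0$. Candidates are defined in the new units.

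We say that a nonnegative random quantity is $o(N)$ if its expectation is. The *density* of a set of somas is $\limsup_N N^{-1}E(\text{its size})$.

We use two standard facts. First, $d_i$, the number of candidates of $i$, and the distance to the farthest one have second moments bounded uniformly in $N$. This follows from the tail bound $P(d_i>x)\le Ce^{-cx^2}$. Second, the somas within a fixed distance of a typical location or soma converge in total variation to a Poisson process. Its distances are almost surely generic.

**Lemma 1.** *Let $\mu$ be a random injection from a subset of the somas to the somas, with $\mu(i)\ne i$ and $\sum_is_{i\mu(i)}=o(N)$. The orbits of $\phi=(\mu^*)^{-1}\circ\mu$ are disjoint paths and cycles. The density of somas in orbits with at least $n$ elements tends to zero as $n\to\infty$.*

The proof has five steps. Edges of the shortest cover are called cover edges, and the closed disks of radii $r_i$ are called the packing.

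*(a) Most cover edges are stable.* Let $\epsilon\le1/2$. Call a cover edge $e$ *stable* if $\mu^*$ stays shortest when the single cost $d_e$ is changed by $\pm\epsilon$. We claim that the density of somas on unstable edges tends to zero with $\epsilon$.

Among the covers in which $i$ has neighbors $j,k$, possibly equal, the least length is $d_{ij}+d_{ik}+c_{jk}$. Here $c_{jk}$ does not depend on $x_i$. If an edge at $i$ is unstable, some cover with different neighbors of $i$ has length below $L^*+2\epsilon$. Its total slack is below one, so it joins only candidates. Thus, for two different choices $\{j,k\}$ and $\{j',k'\}$ of candidates,

$$|d_{ij}+d_{ik}-d_{ij'}-d_{ik'}+c_{jk}-c_{j'k'}|\le2\epsilon.\tag{S11}$$

Divide the square into cells of side about one. Condition on the other somas and on the cell containing $x_i$. Up to a probability that is small for large $M$, all candidates lie within distance $M$ of this cell.

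As a function of $x_i$, the combination of distances in Eq. (S11) is analytic away from the somas and has a kink at one of them. Its level sets therefore have area zero, and its distribution function is uniformly continuous. So the conditional probability of Eq. (S11) tends to zero with $\epsilon$, uniformly in the constant $c_{jk}-c_{j'k'}$. Sum these bounds over the choices of somas within distance $M$ of the cell, and truncate the sum at one. The result depends only on those somas. The Poisson limit and dominated convergence prove the claim.

*(b) Most disks are next to a gap.* Call $i$ *roomy* if there is an open disk $O_i$ of radius $\xi$ that avoids the packing and lies within distance $r_i+\epsilon/16$ of $x_i$. For fixed $\epsilon$, the density of somas that are not roomy tends to zero with $\xi$.

To see this, note that a boundary point of disk $i$ lies in at most two packing disks of positive radius, and these are tangent there. It is therefore a limit of uncovered points. The existence of a smaller gap persists under small changes of centers and radii. Only disks of candidates can interfere. Outside a set of small density, their number, distances and radii are bounded. Such packings form a compact family, so one $\xi$ works for all of them.

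*(c) Short pairs bound the radii.* Call a pair of the cover a *pin* if it is shorter than $\xi$, and call somas outside pins *free*. A *walk* from $j$ to a pin $p$ is a sequence of free somas

$$j=l_0,\ k_1,\ l_1,\ \dots,\ k_J,\ l_J\qquad(J\ge0),$$

where $k_a\ne l_{a-1}$ and each $k_al_a$ is a cover edge. Its value is

$$V=\sum_{a=1}^J\bigl(d_{l_{a-1}k_a}-d_{k_al_a}\bigr)+\operatorname{dist}(x_{l_J},p),$$

where the last term is the distance to the nearer soma of $p$.

Call a real vector $r'$ a *dual* if its slacks $s'_{ij}=d_{ij}-r'_i-r'_j$ are nonnegative and vanish on cover edges. Symmetrizing the dual solution of the assignment problem shows that a dual exists for any symmetric costs for which $\mu^*$ is optimal. For a dual,

$$V-r'_j=\sum_as'_{l_{a-1}k_a}+\bigl[\operatorname{dist}(x_{l_J},p)-r'_{l_J}\bigr].\tag{S12}$$

All terms on the right are nonnegative. Indeed, for $p=\{k,k'\}$ and $l\notin p$,

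$$2r'_l\le d_{lk}+d_{lk'}-d_{kk'}\le2\min(d_{lk},d_{lk'}).$$

Let $V(j,p)$ be the infimum of the values of walks from $j$ to $p$. We say that $p$ *owns* $j$ if it is the unique pin minimizing $V(j,\cdot)$. Ownership depends only on the placement, and each soma has at most one owner.

Put $h_j=\min_pV(j,p)-r_j\in[0,\infty]$. If $j$ is free, $k\ne j$, and $kl$ is a cover edge, then

$$h_j\le s_{jk}+h_l\ \ \text{if $kl$ is not a pin},\qquad h_j\le s_{jk}+\xi\ \ \text{if it is}.\tag{S13}$$

The first bound follows by prefixing a walk, the second from the walk with $J=0$.

We next show that a stable cover edge $jk$ that is not a pin satisfies

$$\max(h_j,h_k)\ge\epsilon/2.\tag{S14}$$

Suppose first that $jk$ is a pair. Raise its cost by $\epsilon$ and take a dual $r'$ for the new costs. Lowering $r'_k$ by $\epsilon$ gives a dual for the original costs, so $r'_j\le r_j+h_j$ by Eq. (S12). Likewise $r'_k\le r_k+h_k$. Adding these gives $h_j+h_k\ge\epsilon$.

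Suppose next that $jk$ lies on an odd ring. Take any walk from $j$, and let $l$ be its last soma $l_a$ on this ring. The remainder of the walk, starting at $l$, involves no ring edge. On an odd ring, a dual radius is half an alternating sum of all ring costs. Changing $d_{jk}$ by $\epsilon$ with a suitable sign therefore yields a dual with $r'_l=r_l+\epsilon/2$. Equation (S12) applies to the remainder with this dual, since none of the costs involved has changed. So the remainder has value at least $r_l+\epsilon/2$. Applying Eq. (S12) with $r$ shows that the whole walk has $V-r_j\ge\epsilon/2$. This proves Eq. (S14).

*(d) Long orbits contain many heads.* Suppose that the lemma fails. Then there is $c>0$ such that, for every $m$ and infinitely many $N$, orbits with at least $5m$ elements contain at least $cN$ somas in expectation.

Call a soma *exceptional* if it lies on an unstable edge or in a pin, is not roomy, or has more than $M$ candidates. Somas in pins have density $O(\xi^2)$. By (a) and (b), we can choose $\epsilon$, then $\xi\le\epsilon/16$ and $M$, such that exceptional somas have density below $c/100$. These choices do not depend on $m$.

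Cut the long orbits into disjoint blocks $l_1,\dots,l_{5m}$, with $l_{a+1}=\phi(l_a)$, that cover at least half of their somas. Put $k_a=\mu^*(l_a)$. Then $k_al_a$ is a cover edge and $k_{a+1}=\mu(l_a)$.

Discard the $o(N)$ blocks with $\sum_as_{l_ak_{a+1}}>\epsilon/16$. Also discard the blocks whose middle $m$ somas are all exceptional. For large $N$ in our subsequence, at least $0.08\,cN/m$ blocks remain in expectation.

By Eq. (S14), a remaining block has a middle index $a$ for which $l_a,k_a$ are free and $h_{l_a}\ge\epsilon/2$ or $h_{k_a}\ge\epsilon/2$. Consider the first case. By induction with Eq. (S13), all later somas $l_b$ of the block are free and have $h_{l_b}\ge7\epsilon/16$, since a pin at the next step would force $h_{l_b}\le\epsilon/8$. Call the last $m$ of them *heads*. Using the preceding $m$ somas as starting points, each head $i$ has the following property:

> There are $m$ distinct free somas $j$ with $h_j\ge7\epsilon/16$, each joined to $i$ by a walk of total slack at most $\epsilon/16$.

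In the second case, the same argument applies backwards to $k_a,k_{a-1},\dots,k_1$. A soma is a head at most twice. Hence there are at least $0.03\,cN$ distinct nonexceptional heads in expectation.

*(e) Inserting a pin.* Let $i$ be such a head, and let $O_i'$ be the disk of radius $\xi/2$ concentric with $O_i$. Add two somas $x,x'\in O_i'$ and give both the radius $|x-x'|/2$. Their disks lie in $O_i$, so Eq. (3) holds for the old cover together with the new pair. This cover is therefore shortest, and it is the unique one for almost all $x,x'$.

The new pair is a pin $p$. The free somas and their walks to old pins are unchanged. For each of the $m$ somas $j$ above, Eq. (S12) gives $V(j,p)-r_j\le\epsilon/8<h_j$. So $p$ owns at least $m$ somas.

If $O_i$ and $O_{i'}$ intersect, $i'$ is a candidate of $i$. The sets $O_i'\times O_i'$ thus overlap at most $M+1$ times. Their union has expected volume at least $c_1N$, where

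$$c_1=\frac{0.03\,c}{M+1}\Bigl(\frac{\pi\xi^2}{4}\Bigr)^2.$$

Now place $N+2$ uniform somas in the same square. By exchangeability, the expected number of pins that own at least $m$ somas is at least

$$\binom{N+2}{2}\frac{c_1N}{N^2}\ge\frac{c_1N}{2}.$$

This number never exceeds $(N+2)/m$. Choosing $m>2/c_1$ gives a contradiction. ∎

Take $\mu=(\mu^*)^{-1}$ in Lemma 1. Then $\phi=(\mu^*)^{-2}$, and each odd ring is a single orbit. Therefore

$$\text{the density of somas on rings longer than $n$ tends to zero as }n\to\infty.\tag{S15}$$

## V. Wiring of large random networks

We keep the units and conventions of Sec. IV.

**Lemma 2.** *Let $\delta\to0$ and let $R$ be random admissible radii. Let $P$ be a symmetric nonnegative matrix supported on the edges of the network, with $\|P\mathbf 1-\mathbf 1\|_1=o(N)$. Then $\|P-P^*\|_1=o(N)$.*

*Proof.* Divide $P_{ij}$ by $\max\{1,(P\mathbf 1)_i,(P\mathbf 1)_j\}$. This changes $P$ by at most $2\|P\mathbf 1-\mathbf 1\|_1$. We may thus assume that the row sums are $1-\kappa_i$, with $0\le\kappa_i\le1$ and $\sum_i\kappa_i=o(N)$.

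Put $v=R-r$. Partners have $s_{ij}<v_i+v_j$. Equations (3) and (4) give $2\sum_iv_i\le N\delta$ and $|v_i|\le d_i+1$. With the Cauchy–Schwarz inequality,

$$\sum_{i,j}P_{ij}s_{ij}\le N\delta+2\sum_i\kappa_i(d_i+1)=o(N).$$

By the substochastic form of Birkhoff's theorem, $P$ is an average of partial permutation matrices. Draw $\mu$ from this average. It satisfies the assumptions of Lemma 1 and is undefined at $o(N)$ somas. We show that $i\mu(i)$ is a cover edge for all but $o(N)$ somas $i$.

By Lemma 1 it suffices to treat orbits of at most $n$ elements, for fixed $n$. Each path ends where $\mu$ is undefined, so the short paths contain $o(N)$ somas. A cycle $C$ has the same image under $\mu$ and $\mu^*$. Hence

$$\sum_{i\in C}\bigl(d_{i\mu(i)}-d_{i\mu^*(i)}\bigr)=\sum_{i\in C}s_{i\mu(i)}.$$

For fixed $\epsilon\le1$, the right side exceeds $\epsilon$ for only $o(N)$ cycles. Consider any other cycle that uses an edge outside the cover. Its left side is a nontrivial combination, with bounded integer coefficients, of the lengths of a connected set of at most $2n$ candidate pairs. Its value lies in $[0,\epsilon]$. Since the Poisson limit is generic, the density of somas involved in such relations tends to zero with $\epsilon$.

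So $P$ has total weight $o(N)$ outside the cover. The restriction of $P-P^*$ to the cover therefore has row sums of total modulus $o(N)$. On a pair or an odd ring, each entry of a symmetric matrix is a combination of the row sums with coefficients of modulus at most one. Components of size at most $n$ thus contribute $o(N)$ to $\|P-P^*\|_1$. Longer rings contribute at most two per soma, and Eq. (S15) completes the proof. ∎

*Proof of Theorem 2(i).* In the present units, $\delta\to0$ and $T\to\infty$. In the Poisson limit no three somas are collinear, so every $b_i$ is positive. With the moment bounds this gives $\sum_e\rho_e=o(N)$, where the sum runs over candidate pairs.

Choose $t$ uniformly in $[0,T]$. Equation (S6) shows that $\mathcal D(t)=o(N)$. By Eq. (6), the matrix $P=W(t)/\sigma$ satisfies

$$\|P\mathbf 1-\mathbf 1\|_1\le2\sqrt{2N\mathcal D(t)}=o(N).$$

Lemma 2 now yields Eq. (8). ∎

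*Proof of Theorem 2(ii).* Lemma 2 alone would still allow many weak connections, so we first count edges.

In a stationary state every neuron has a partner. If $i$ has only the partner $j$, then $W_{ij}=\sigma$, and $j$ has no other partner. Remove these isolated pairs and call the remaining graph $G'$. All of its degrees are at least two.

Divide the square into boxes of side about $B$. Suppose that, within one box, $G'$ has more edges than vertices. Then there is a nonzero integer vector $z$ on these edges with $\sum_{e\ni i}z_e=0$ for every $i$. We fix one such $z$ for each finite graph. Since $d_e=R_i+R_j-y_e$, the radii cancel:

$$\Bigl|\sum_ez_ed_e\Bigr|=\Bigl|\sum_ez_ey_e\Bigr|\le\delta\sum_e|z_e|.$$

For fixed $B$, the probability that the somas of a box admit such a relation tends to zero as $\delta\to0$, by genericity of the Poisson limit. These boxes therefore contain $o(N)$ edges. The expected number per soma of candidate pairs that join different boxes tends to zero as $B\to\infty$. Consequently

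$$\tfrac12\sum_{i\in G'}(\deg i-2)=\#\text{edges}(G')-\#\text{vertices}(G')=o(N).$$

Define $P$ to be $1$ on the isolated pairs and $1/2$ on the edges of $G'$, regardless of the actual coupling strengths. The last equation says that $\|P\mathbf 1-\mathbf 1\|_1=o(N)$. By Lemma 2, the network and the cover differ in $o(N)$ edges.

For fixed $n$, the cover components of size at most $n$ that touch one of these edges contain $o(N)$ neurons. All untouched cover components are components of the network. Equation (S15) now gives both assertions. ∎

*Proof of Theorem 2(iii).* Here $\delta$ is bounded below. In a stationary state, a neuron with at most two partners satisfies $2\pi\gamma R_i^2\ge\sigma\ge1/2$, so $R_i\ge\delta/4$. All radii are positive, so every soma closer than $\delta/4$ is a partner. Hence a neuron with three other somas closer than $\delta/4$ has at least three partners. By the Poisson limit, the expected fraction of such neurons stays bounded away from zero. ∎
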